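\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{mathrsfs}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ME}{\mathscr{ME}_{\succeq}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existence of maximal elements for non-convex preference relations: Homological approach}
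\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a compact convex set of dimension $n$, the standard existence theorems for non-transitive preferences assume that no point is a convex combination of $n+1$ points strictly preferred to it. We show that, for a continuous relation whose strict upper contour sets have at most $c\geq2$ connected components, it is enough to exclude combinations of $\lceil (n+c)/2\rceil$ points. For $n\geq 2$, this number is optimal whenever it does not exceed $n+1$. Under a stronger form of upper semicontinuity, we also obtain a sharp bound in terms of the rational Betti numbers of the contour sets. Its two extreme cases are Sonnenschein's theorem and the known theorem for contractible contour sets. Finally, we apply these results to the core of a voting rule in dimensions beyond the Nakamura bound.
\end{abstract}

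\section{Introduction}

A preference relation that is not transitive may have no maximal element, even if it is continuous and the feasible set $X$ is compact and convex. Existence is recovered if cycles are forbidden \cite{Bergstrom,Walker}. When cycles are allowed, the usual assumption is the one introduced by Sonnenschein \cite{Sonnenschein},
\begin{equation}\label{eq:son}
x\notin\conv U^s(x),\quad\text{for all }x\in X,
\end{equation}
where $U^s(x)$ is the set of points strictly preferred to $x$.

Bueno, Cotrina and Garc\'ia \cite[Theorem~3.12]{BCG} used a variational inequality to prove that a continuous relation on $\R^n$ with convex sets $U^s(x)$ has a maximal element on every non-empty compact convex set. Sultana and Valecha \cite[Theorem~5.2]{SV} carried this approach over to Banach spaces. Results with weaker continuity assumptions, or in more general spaces, are due to Gale and Mas-Colell \cite{GM}, Yannelis and Prabhakar \cite{YP}, and He and Yannelis \cite[Corollary~1]{HY}; see also \cite[Proposition~6]{KU}. All of them keep \eqref{eq:son}. In another direction, the work of Mas-Colell \cite{MasColell} and McClendon \cite{McC80,McC82} shows that, in finite dimension, \eqref{eq:son} can be omitted if the strict preference has open graph and the non-empty sets $U^s(x)$ are contractible. There are also characterizations of existence through transfer or abstract convexity \cite{Tian,Llinares}, but to apply them one must first produce an auxiliary structure adapted to the relation.

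Here we ask how much of \eqref{eq:son} is really needed. If $X$ has dimension $n$, then by Carath\'eodory's theorem \eqref{eq:son} concerns combinations of $n+1$ points. If $U^s(x)$ is connected, then $n$ points suffice by the Fenchel--Bunt theorem (see \cite{BK}), and for a single connected set this cannot be improved. Nevertheless, we prove that about half as many points are enough for the existence of a maximal element. More precisely, let the relation be continuous in the sense of \cite{BCG}, and let every $U^s(x)$ have at most $c\geq 2$ components. Theorem~\ref{thm:main} gives a maximal element as soon as no $x$ is a convex combination of $\lceil (n+c)/2\rceil$ points of $U^s(x)$. Theorem~\ref{thm:betti} takes all the Betti numbers of $U^s(x)$ into account, under a graded form of upper semicontinuity. It contains both Sonnenschein's theorem, where $n+1$ points are used, and the theorem for contractible sets, where one point is used. The optimality of these bounds is the content of Theorem~\ref{thm:sharp}.

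Several ideas in the proofs come from elsewhere. The use of joins to raise the connectivity of fibres goes back to Schwarz \cite{Schwarz}. A combinatorial relative is the bound of Aharoni and Berger \cite{AB} for the number of faces needed to cover the vertices of a complex. The homology of symmetric joins was studied by Kallel and Karoui \cite{KK}, and we use an elementary rational version of it. Approximation by chain maps is a classical device of fixed point theory, see \cite{Begle}, and Lemma~\ref{lem:density} is an argument in the style of Steinhaus \cite{Steinhaus}.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:max} contains the existence theorems and the examples showing their optimality. Section~\ref{sec:voting} gives an application to voting.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a compact convex set of dimension $n\geq1$, whose affine hull we identify with $\R^n$, and $\succeq$ is a binary relation on $X$. We write $y\succ x$ when $y\succeq x$ holds and $x\succeq y$ does not. Following \cite{BCG}, we put
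\[
U^s(x):=\{y\in X\::\:y\succ x\},\qquad L^s(x):=\{y\in X\::\:x\succ y\},
\]
and we denote by $\ME(X):=\{x\in X\::\:U^s(x)=\emptyset\}$ the set of \emph{maximal elements}. The relation $\succeq$ is called
\begin{itemize}
\item \emph{upper} (resp. \emph{lower}) \emph{semicontinuous}, if every $L^s(x)$ (resp. $U^s(x)$) is open in $X$;
\item \emph{continuous}, if it has both properties;
\item \emph{convex$^s$}, if every $U^s(x)$ is convex.
\end{itemize}
We say that $\succ$ has \emph{open graph} if $\{(x,y)\::\:y\succ x\}$ is open in $X\times X$. The same definitions apply to relations on $\R^n$, and all these properties are inherited by the restriction to $X$.

For $V\subset\R^n$ and an integer $m\geq1$, let $\conv_mV$ be the set of convex combinations of at most $m$ points of $V$. Thus $\conv_1V=V$ and $\conv_{n+1}V=\conv V$. Our substitute for \eqref{eq:son} is the condition
\begin{equation}\tag{$\mathrm{C}_m$}\label{eq:Cm}
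x\notin\conv_mU^s(x),\quad\text{for all }x\in X.
\end{equation}
It always holds for $m=1$. For $m=2$, it says that no point lies between two better points.

\begin{definition}
Let $\ell\geq0$ be an integer. The relation $\succeq$ is \emph{$\ell$-upper semicontinuous} if $\{x\in X\::\:E\subset U^s(x)\}$ is open in $X$ whenever $E\subset X$ is a continuous image of a simplex of dimension at most $\ell$.
\end{definition}

\begin{remark}\label{rem:cont}
\begin{enumerate}
\item The case $\ell=0$ is upper semicontinuity.
\item If $\succ$ has open graph, then $\succeq$ is continuous. By compactness of $E$, it is also $\ell$-upper semicontinuous for every $\ell$.
\item If $\succeq$ is continuous and convex$^s$ on $\R^n$, then $\succ$ has open graph, as observed by Shafer \cite{Shafer}. Indeed, any $y\succ x$ is interior to a simplex with vertices in $U^s(x)$, and these vertices remain strictly preferred to all points near $x$.
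\end{enumerate}
\end{remark}

For a non-empty space $V$, let $b_j(V)\in\{0,1,\dots,\infty\}$ be the dimension of the \emph{reduced} singular homology group $\widetilde H_j(V;\Q)$. In particular, $b_0(V)+1$ is the number of path components of $V$.

\begin{definition}
A tuple $(j_1,\dots,j_m)\in\{0,\dots,\ell\}^m$ is \emph{admissible} for $V$ if, for each $j<\ell$,
\begin{itemize}
\item $j$ does not occur in the tuple when $b_j(V)=0$, and
\item $j$ occurs at most $b_j(V)$ times when $j$ is even.
\end{itemize}
There is no restriction on the entries equal to $\ell$. We define
\[
h_{m,\ell}(V):=\min\Big\{\sum_{i=1}^m(j_i+1)\::\:(j_1,\dots,j_m)\text{ is admissible for }V\Big\}.
\]
\end{definition}

\begin{example}\label{ex:h}
\begin{enumerate}
\item For every non-empty $V$, we have $h_{m,0}(V)=m$.
\item Let $k\geq1$ and $1\leq c\leq m+1$. Suppose that $V$ has at most $c$ path components and $b_j(V)=0$ for $0<j<k$. For $\ell=k$, an admissible tuple has at most $c-1$ zeros, and its other entries equal $k$. Hence
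\[
h_{m,k}(V)\geq (c-1)+(k+1)(m-c+1).
\]
\item Suppose that $b_j(V)=0$ for all odd $j$ and $\sum_jb_j(V)<m$. Then every admissible tuple contains $\ell$, so $h_{m,\ell}(V)>\ell$.
\end{enumerate}
\end{example}

\section{A Homological Approach for Maximal Elements}\label{sec:max}

We begin with a fixed point principle for families of chain complexes. We then apply it twice: first to continuous relations, and then to $\ell$-upper semicontinuous ones. The section ends with examples showing that the resulting bounds are optimal.

\subsection{Joins and Symmetric Powers}

All chain complexes consist of vector spaces over $\Q$ and vanish in negative degrees. The standard facts of homology theory used below can be found in \cite{Munkres}.

It is convenient to grade simplices by their number of vertices. For a space $V$ and $p\geq1$, let $A_p(V)$ have as a basis the singular simplices of $V$ with $p$ vertices. Let $A_0(V)$ be spanned by one element $e$, the \emph{empty simplex}. The boundary operator is the usual one, with $\partial y=e$ for every point $y$. So $A(V)$ is the augmented singular complex, shifted by one degree. If $V\neq\emptyset$, then
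\[
H_0(A(V))=0\quad\text{and}\quad H_{j+1}(A(V))=\widetilde H_j(V;\Q),\text{ for }j\geq0.
\]
The complex $A(\T)$ of oriented simplicial chains of a triangulation $\T$ is defined in the same way. The support $\supp a$ of a singular chain $a$ is the union of the images of the simplices that occur in it.

The \emph{join} of two singular simplices $\sigma\in A_p(X)$ and $\tau\in A_q(X)$ is the singular simplex $\sigma*\tau\in A_{p+q}(X)$ given in barycentric coordinates by
\[
(\sigma*\tau)\big((1-t)u,\,tv\big):=(1-t)\sigma(u)+t\tau(v),
\]
with the convention $e*\sigma=\sigma*e=\sigma$. Listing its faces gives $\partial(\sigma*\tau)=\partial\sigma*\tau+(-1)^p\sigma*\partial\tau$. Therefore
\[
J:A(X)^{\otimes m}\to A(X),\qquad J(\sigma_1\otimes\dots\otimes\sigma_m):=\sigma_1*\dots*\sigma_m,
\]
is a chain map. A point in the image of $\sigma_1*\dots*\sigma_m$ is a convex combination of one point from the image of each non-empty $\sigma_i$.

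For a chain complex $R$, the symmetric group acts on $R^{\otimes m}$ by chain maps, where the exchange of adjacent factors of degrees $p$ and $q$ carries the sign $(-1)^{pq}$. Let $S^mR$ be the subcomplex of invariant elements.

\begin{lemma}\label{lem:sym}
If $H_p(S^mR)\neq0$, then $p=p_1+\dots+p_m$, where $H_{p_i}(R)\neq0$ for all $i$, and each odd number $q$ occurs at most $\dim H_q(R)$ times among $p_1,\dots,p_m$.
\end{lemma}
\begin{proof}
Averaging over the group is a chain map that projects $R^{\otimes m}$ onto $S^mR$. Hence $H(S^mR)$ is the invariant part of $H(R^{\otimes m})$. The K\"unneth isomorphism $H(R)^{\otimes m}\to H(R^{\otimes m})$ is equivariant. So $H(S^mR)$ is spanned by the averages of the tensors $\alpha_1\otimes\dots\otimes\alpha_m$, with the $\alpha_i$ in a fixed homogeneous basis of $H(R)$.

Suppose that a basis element of odd degree occurs twice in such a tensor. Up to the sign of the average, we may assume that the two occurrences are adjacent. Exchanging them multiplies the tensor by $-1$, so the average is zero. The lemma follows by taking the degrees of the factors of a tensor of degree $p$ with non-zero average.
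\end{proof}

The next lemma is a version of Brouwer's theorem for chain maps. It is of a classical type, and we include a proof for completeness.

\begin{lemma}\label{lem:brouwer}
Let $D\subset\R^n$ be a simplex containing $X$ in its interior, let $\T$ be a triangulation of $D$, and let $\psi:A(\T)\to A(X)$ be a chain map with $\psi(e)=e$. Then some simplex $\sigma$ of $\T$ has a non-empty face $\tau$, possibly $\sigma$ itself, such that $\sigma\cap\supp\psi(\tau)\neq\emptyset$.
\end{lemma}
\begin{proof}
In this proof only, we use the ordinary chain complexes $C(\cdot)$, graded by dimension. Then $\psi$ is an augmentation-preserving chain map $C(\T)\to C(X)$. Order the vertices of $\T$, so that its simplices become affine singular simplices. For singular chains $a,a'$ of $\R^n$, let $a\ominus a'$ be the image of the cross product $a\times a'$ under the map $(u,v)\mapsto u-v$. Define
\[
\delta[v_0,\dots,v_q]:=\sum_{i=0}^q[v_0,\dots,v_i]\ominus\psi[v_i,\dots,v_q].
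\]
The Alexander--Whitney diagonal and the cross product are augmentation-preserving chain maps, hence so is $\delta$.

Assume that the conclusion fails. Then $\delta$ takes its values in $C(\R^n\setminus\{0\})$. Fix $w\in X$, and let $\delta_0$ be the chain map that translates each simplex by $-w$. If $\sigma$ lies in the boundary of $D$, both $\delta(\sigma)$ and $\delta_0(\sigma)$ are supported in $\sigma-X$, which is convex and does not contain $0$. By the acyclic carrier theorem, the restrictions of $\delta$ and $\delta_0$ to the boundary of $D$ are chain homotopic in $\R^n\setminus\{0\}$.

Let $\zeta$ be the sum of the positively oriented $n$-simplices of $\T$. The cycle $\delta(\partial\zeta)=\partial\delta(\zeta)$ is a boundary in $\R^n\setminus\{0\}$. The cycle $\delta_0(\partial\zeta)$ is not, because $w$ is interior to $D$. This is a contradiction.
\end{proof}

\begin{proposition}\label{pro:principle}
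For each $x\in X$, let $R(x)$ be a subcomplex of $A(X)$ spanned by $e$ and some singular simplices. Assume that
\begin{enumerate}
\item the set $\{x\in X\::\:\sigma\in R(x)\}$ is open in $X$, for every singular simplex $\sigma$;
\item $H_p(S^mR(x))=0$, for all $x\in X$ and $0\leq p\leq n$.
\end{enumerate}
Then there are $x\in X$ and simplices $\sigma_1,\dots,\sigma_m\in R(x)$, some of them possibly empty, such that the sum of their degrees is at most $n+1$ and $x$ lies in the image of $\sigma_1*\dots*\sigma_m$.
\end{proposition}
\begin{proof}
Take $D$ as in Lemma~\ref{lem:brouwer}, let $\pi:D\to X$ be the metric projection, and put $S(z):=S^mR(\pi(z))$ for $z\in D$. An element $a\in S^mA(X)$ belongs to $S(z)$ exactly when the finitely many simplices occurring in $a$ belong to $R(\pi(z))$. Hence
\[
W_a:=\{z\in D\::\:a\in S(z)\}
\]
is open in $D$. For a simplex $\tau$ of a triangulation of $D$, let $\St\tau$ be the union of the closed simplices containing $\tau$, with $\St e=D$.

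We claim that, for $p=0,\dots,n+1$, there are a triangulation $\T$ of $D$ and a linear map $\varphi:A(\T)\to S^mA(X)$, defined in degrees at most $p$, which preserves degrees, commutes with $\partial$, and satisfies
\begin{equation}\label{eq:carrier}
\varphi(e)=e^{\otimes m},\qquad \varphi(\tau)\in S(z)\text{ for all }z\in\St\tau.
\end{equation}
This is clear for $p=0$. Suppose that it holds for some $p\leq n$, and let $\sigma$ be an oriented simplex of $\T$ with $p+1$ vertices. For $z\in\St\sigma$, the chain $\varphi(\partial\sigma)$ is a cycle of degree $p$ in $S(z)$, hence a boundary in $S(z)$. So the open sets $W_a$, with $a$ of degree $p+1$ and $\partial a=\varphi(\partial\sigma)$, cover the compact set $\St\sigma$. Let $\varepsilon>0$ be a Lebesgue number for all of these finitely many covers.

Let $\T'$ be a subdivision of $\T$ of mesh less than $\varepsilon/2$. For each vertex $v$ of $\T'$, choose a vertex $s(v)$ of the smallest simplex of $\T$ containing $v$. If a simplex $\rho'$ of $\T'$ lies in a simplex $\rho$ of $\T$, then $s(\rho')$ is a face of $\rho$. Thus $s$ is simplicial, and $\St\tau'\subset\St s(\tau')$ for all simplices $\tau'$ of $\T'$. Consequently, $\varphi':=\varphi\circ s_\#$ satisfies \eqref{eq:carrier} in degrees at most $p$.

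Now fix an orientation of each simplex $\sigma'$ of $\T'$ with $p+1$ vertices. If $s_\#\sigma'=0$, put $\varphi'(\sigma'):=0$. Otherwise, $s_\#\sigma'$ is an oriented simplex $\sigma$ of $\T$, and $\St\sigma'$ is a subset of $\St\sigma$ of diameter less than $\varepsilon$. It is therefore contained in some $W_a$ with $\partial a=\varphi(\partial\sigma)$, and we put $\varphi'(\sigma'):=a$. In both cases $\partial\varphi'(\sigma')=\varphi'(\partial\sigma')$ and \eqref{eq:carrier} holds. This proves the claim.

For $p=n+1$, the map $\varphi$ is defined on all of $A(\T)$. Lemma~\ref{lem:brouwer}, applied to $\psi=J\circ\varphi$, gives a simplex $\tau$ and a point $x\in\St\tau\cap\supp J(\varphi(\tau))$. This point belongs to $X$, so $\pi(x)=x$ and $\varphi(\tau)\in S^mR(x)$. Since $\varphi(\tau)$ has degree at most $n+1$, one of the tensors $\sigma_1\otimes\dots\otimes\sigma_m$ occurring in it has the required properties.
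\end{proof}

\subsection{Existence Results for Continuous Relations}

If $\succeq$ is only continuous, a path in $U^s(x)$ need not lie in $U^s(x')$ for $x'$ near $x$. However, most of the volume of a thin tube around the path does lie in $U^s(x')$. The next lemma shows that this is enough to form convex combinations.

Let $B(y,r)$ denote the open ball and $\vol$ the Lebesgue measure of $\R^n$. For a fixed $m\geq2$ and $r\in\,]0,1]$, put
\[
\eta(r):=\frac12\vol B\Big(0,\frac{r^2}{16m}\Big).
\]

\begin{lemma}\label{lem:density}
Let $V\subset\R^n$ be open, and let $x=\sum_{i=1}^mt_iy_i$ be a convex combination with $\|y_i-y_m\|\leq1$ for all $i$. Let $I\subset\{1,\dots,m-1\}$. Assume that $y_i\in V$ for all $i\notin I$, and that for each $i\in I$ there is $r_i\in\,]0,1]$ such that
\[
\vol\big(B(y_i,r_i)\setminus V\big)<\eta(r_i)\quad\text{and}\quad\vol\big(B(y_m,r_i)\setminus V\big)<\eta(r_i).
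\]
Then $x\in\conv_mV$.
\end{lemma}
\begin{proof}
The conclusion is clear if $t_i=0$ for all $i\in I$. Otherwise, we may assume that $1\in I$, $t_1>0$ and $t_ir_i\leq t_1r_1$ for all $i\in I$. Write $r=r_1$.

For $i\in I\setminus\{1\}$, the ball $B(y_i,r_i/(4m))$ has volume greater than $\eta(r_i)$, so it contains a point $y_i'\in V$. For $i\notin I$, let $y_i':=y_i$. Define
\[
z:=y_1+\sum_{i=2}^m\frac{t_i}{t_1}(y_i-y_i'),\qquad\lambda:=\frac{t_m}{t_1+t_m},\qquad w:=(1-\lambda)z+\lambda y_m.
\]
Then $\|z-y_1\|\leq r/4$, $\|z-y_m\|\leq2$ and
\[
x=(t_1+t_m)w+\sum_{i=2}^{m-1}t_iy_i'.
\]
It remains to show that $w\in\conv_2V$.

Suppose first that $\lambda\leq r/8$ or $1-\lambda\leq r/8$. Then $B(w,r/2)$ is contained in $B(y_1,r)$ or in $B(y_m,r)$, respectively. The set of $u\in B(0,r/2)$ for which $w+u\notin V$ or $w-u\notin V$ thus has volume less than $2\eta(r)\leq\vol B(0,r/2)$. Hence $w$ is the midpoint of two points of $V$.

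Suppose now that $\lambda>r/8$ and $1-\lambda>r/8$. For $u\in B(0,r/2)$, consider the points
\[
z+\lambda u\in B(y_1,r)\quad\text{and}\quad y_m-(1-\lambda)u\in B(y_m,r).
\]
Their combination with weights $1-\lambda$ and $\lambda$ is $w$. The set of $u$ for which one of them is not in $V$ has volume less than
\[
2\eta(r)(8/r)^n=\vol B\big(0,r/(2m)\big)\leq\vol B(0,r/2).
\]
So both belong to $V$ for some $u$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $X$ be a compact convex set of dimension $n$, and let $\succeq$ be a continuous relation on $X$. Let $c\geq2$ and $m$ be integers such that
\[
2m\geq n+c.
\]
If, for all $x\in X$, the set $U^s(x)$ has at most $c$ connected components and $x\notin\conv_mU^s(x)$, then $\ME(X)\neq\emptyset$.
\end{theorem}
\begin{proof}
Note that $m\geq2$. After rescaling, $X$ has diameter at most $1$. We assume that every $U^s(x)$ is non-empty, and we find a point $x\in\conv_mU^s(x)$.

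\emph{Step 1: passing to the interior.} The set $V(x):=U^s(x)\cap\inte X$ is non-empty and open in $\R^n$, and $\{x\::\:y\in V(x)\}$ is open in $X$ for every $y\in\R^n$. Moreover, $V(x)$ has at most $c$ components. Indeed, for $u\in U^s(x)$ and all small $r>0$, the set $B(u,r)\cap\inte X$ is a non-empty convex subset of $V(x)$, and so it determines a component of $V(x)$. This defines a locally constant map from $U^s(x)$ onto the set of components of $V(x)$.

If $x_k\to x$ in $X$, each point of $V(x)$ belongs to $V(x_k)$ for all large $k$. For a bounded open set $E\subset\R^n$, Fatou's lemma then gives $\vol(E\cap V(x))\leq\liminf_k\vol(E\cap V(x_k))$. Hence
\begin{equation}\label{eq:fatou}
x\mapsto\vol(E\setminus V(x))\text{ is an upper semicontinuous function on }X.
\end{equation}

\emph{Step 2: the complexes $R(x)$.} By compactness, there are a cover of $X$ by relatively open sets $O_1,\dots,O_N$ and points $w_1,\dots,w_N$ such that $w_i\in V(x)$ for all $x\in\overline{O_i}$. Put
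\[
Y(x):=\{w_i\::\:x\in O_i\},
\]
which is a non-empty subset of $V(x)$. For a path $\gamma$ in $X$, let $\gamma^r$ be the open $r$-neighbourhood of its image in $\R^n$. We say that $\gamma$ is \emph{good at $x$} if its endpoints belong to $Y(x)$ and there is $r\in\,]0,1]$ such that
\begin{enumerate}
\item[(a)] $\vol(\gamma^r\setminus V(x))<\eta(r)$;
\item[(b)] for each $i$, either $x\notin\overline{O_i}$ or $\vol(B(w_i,r)\setminus V(x))<\eta(r)$.
\end{enumerate}
Let $R(x)$ be the subcomplex of $A(X)$ spanned by $e$, the points of $Y(x)$ and the paths that are good at $x$. For fixed $\gamma$ and $r$, conditions (a) and (b) define open subsets of $X$, by \eqref{eq:fatou}. So does the condition $y\in Y(x)$, for fixed $y$. Thus assumption~1 of Proposition~\ref{pro:principle} holds.

Every path in $V(x)$ with endpoints in $Y(x)$ is good at $x$, because the relevant volumes vanish for small $r$. The components of $V(x)$ are path connected. Hence the graph whose vertices are the points of $Y(x)$ and whose edges are the good paths has at most $c$ components. It follows that
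\[
H_0(R(x))=0\quad\text{and}\quad\dim H_1(R(x))\leq c-1.
\]
By Lemma~\ref{lem:sym}, if $H_p(S^mR(x))\neq0$, then $p$ is a sum of $m$ positive integers, at most $c-1$ of which are equal to $1$. Therefore $p\geq2m-(c-1)\geq n+1$, and assumption~2 holds as well.

\emph{Step 3: conclusion.} Let $x$ and $\sigma_1,\dots,\sigma_m\in R(x)$ be given by Proposition~\ref{pro:principle}. Since $c\geq2$, the sum of their degrees is at most $n+1\leq2m-1$. So at least one $\sigma_i$ is not a path. Replace each empty $\sigma_i$ by a point of $Y(x)$, taken with weight zero. After reordering, we obtain a convex combination $x=\sum_{i=1}^mt_iy_i$ in which $y_m\in Y(x)$, and every other $y_i$ belongs to $Y(x)$ or lies on a path that is good at $x$.

Let $I:=\{i\::\:y_i\notin Y(x)\}$. For $i\in I$, let $r_i$ be a radius for which the corresponding path satisfies (a) and (b). These two conditions give the two inequalities in Lemma~\ref{lem:density}, with $V=V(x)$. We conclude that $x\in\conv_mV(x)\subset\conv_mU^s(x)$, a contradiction.
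\end{proof}

\begin{corollary}\label{cor:connected}
Let $\succeq$ be a continuous relation on $X$ such that every $U^s(x)$ is connected or empty. If \eqref{eq:Cm} holds for $m=\lceil n/2\rceil+1$, then $\ME(X)\neq\emptyset$.
\end{corollary}
\begin{proof}
Take $c=2$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
If $\succeq$ is convex$^s$, then every $U^s(x)$ is connected or empty, and \eqref{eq:Cm} holds for all $m$. So Corollary~\ref{cor:connected} contains Theorem~3.12 in \cite{BCG}, which is trivial when $X$ is a point. On the other hand, the assumptions of Corollary~\ref{cor:connected} do not imply \eqref{eq:son}, see Example~\ref{ex:new}.
\end{remark}

\subsection{Existence Results Involving Higher Betti Numbers}

When simplices of higher dimension persist under small changes of $x$, fewer points may be enough. The following result does not require lower semicontinuity.

\begin{theorem}\label{thm:betti}
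Let $X$ be a compact convex set of dimension $n$, and let $\succeq$ be an $\ell$-upper semicontinuous relation on $X$ satisfying \eqref{eq:Cm}. If $h_{m,\ell}(U^s(x))>n$ whenever $U^s(x)\neq\emptyset$, then $\ME(X)\neq\emptyset$.
\end{theorem}
\begin{proof}
Assume that every $U^s(x)$ is non-empty. Let $R(x)$ be spanned by $e$ and the singular simplices of $U^s(x)$ of dimension at most $\ell$. Assumption~1 of Proposition~\ref{pro:principle} is the $\ell$-upper semicontinuity of $\succeq$.

We have $H_q(R(x))=0$ for $q=0$ and for $q>\ell+1$, while $\dim H_{j+1}(R(x))=b_j(U^s(x))$ for $0\leq j<\ell$. Suppose that $H_p(S^mR(x))\neq0$, and write $p=p_1+\dots+p_m$ as in Lemma~\ref{lem:sym}. Then $(p_1-1,\dots,p_m-1)$ is admissible for $U^s(x)$, so $p\geq h_{m,\ell}(U^s(x))>n$. Hence assumption~2 also holds. Proposition~\ref{pro:principle} now gives a point $x\in\conv_mU^s(x)$, contrary to \eqref{eq:Cm}.
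\end{proof}

\begin{corollary}\label{cor:cases}
Let $\succeq$ be a relation on $X$ satisfying \eqref{eq:Cm}. Then $\ME(X)\neq\emptyset$ in each of the following cases.
\begin{enumerate}
\item The relation is upper semicontinuous and $m\geq n+1$.
\item For some $k\geq1$ and $1\leq c\leq m+1$, the relation is $k$-upper semicontinuous, every non-empty $U^s(x)$ has at most $c$ path components and satisfies $b_j(U^s(x))=0$ for $0<j<k$, and
\begin{equation}\label{eq:ck}
n<(c-1)+(k+1)(m-c+1).
\end{equation}
\item The relation $\succ$ has open graph, and every non-empty $U^s(x)$ satisfies $b_j(U^s(x))=0$ for all odd $j$ and $\sum_jb_j(U^s(x))<m$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:betti} with Example~\ref{ex:h} and Remark~\ref{rem:cont}, taking $\ell=0$, $\ell=k$ and $\ell=n$, respectively.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Item~1 is Sonnenschein's theorem, in the form given for $\R^n$ by Theorem~5.1 in \cite{YP}. The case $m=1$ of item~3 contains the result for contractible sets that follows from \cite{McC80,McC82}. For $c=1$, inequality \eqref{eq:ck} reads $n<m(k+1)$, which interpolates between the two.
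\item Item~3 does not involve $n$. For instance, suppose that $\succ$ has open graph, no point lies between two better points, and every non-empty $U^s(x)$ has the homology of a point or of an even-dimensional sphere. Then a maximal element exists, in any finite dimension.
\item The proofs do not use the asymmetry of $\succ$. They show that any correspondence $P:X\tos X$ with non-empty values, which satisfies the topological assumptions imposed on $U^s$ in Theorem~\ref{thm:main} or in Theorem~\ref{thm:betti}, has a point $x\in\conv_mP(x)$.
\end{enumerate}
\end{remark}

\subsection{On the Optimality of the Bounds}

In this subsection $X=\{x\in\R^{n+1}_+\::\:\sum_ix_i=1\}$, with coordinates indexed by the cyclic group $\Z_{n+1}=\{0,\dots,n\}$. Put
\[
\varepsilon:=\frac1{6(n+1)}\quad\text{and}\quad\beta:=\frac{1-\varepsilon}{n},\quad\text{so that}\quad\varepsilon<\frac1{n+1}<\beta.
\]
For $x\in X$, define
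\[
F(x):=\{i\::\:x_i\geq\varepsilon\}\quad\text{and}\quad I(x):=\{i\::\:x_{i-1}>\varepsilon\text{ and }x_i<\beta\}.
\]
Both sets are non-empty, since there is always an index $i$ with $x_{i-1}\geq1/(n+1)\geq x_i$.

\begin{proposition}\label{pro:example}
Assume that $m\geq2$ or that $n$ is even. Let $K$ be a simplicial complex with vertex set $\Z_{n+1}$, such that no $m$ faces of $K$ cover all the vertices. Then there is a complete relation $\succeq$ on $X$ with
\[
U^s(x)=P(x):=\{y\in X\::\:F(y)\in K\text{ and }F(y)\subset I(x)\}.
\]
Moreover, $\succ$ has open graph, \eqref{eq:Cm} holds, and $U^s(x)$ is homotopy equivalent to the subcomplex of $K$ induced on $I(x)$. In particular, $\ME(X)=\emptyset$.
\end{proposition}
\begin{proof}
Suppose that $y\in P(x)$ and $x\in P(y)$. Then $F(y)\subset F(x)+1$ and $F(x)\subset F(y)+1$, and both inclusions are equalities by counting. So $F(x)\cup F(y)$ is invariant under translation by $1$, and two faces of $K$ cover all the vertices. This is impossible if $m\geq2$. If $n$ is even, then $F(x)=F(x)+2$ forces $F(x)=\Z_{n+1}$, which is impossible too. Hence the relation defined by
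\[
y\succeq x\text{ if, and only if, }x\notin P(y)
\]
is complete and satisfies $U^s=P$.

For $(x',y')$ near $(x,y)$, we have $I(x)\subset I(x')$ and $F(y')\subset F(y)$. Thus $\succ$ has open graph.

Suppose that $x$ is a convex combination of $y^1,\dots,y^m\in P(x)$, and let $E:=\bigcup_jF(y^j)$. Then $E\neq\Z_{n+1}$, and $x_i<\varepsilon$ for $i\notin E$. Since $E\subset I(x)$, we also have $x_i<\beta$ for $i\in E$. This gives $1=\sum_ix_i<\varepsilon+n\beta=1$, which is absurd. So \eqref{eq:Cm} holds.

Finally, realize the subcomplex induced on $I(x)$ as a union $K_x$ of faces of $X$. Clearly $K_x\subset P(x)$. Let $g(y)\in X$ be the vector proportional to $(\max\{y_i-\varepsilon,0\})_i$. The map $g$ is continuous and sends $P(x)$ into $K_x$. The segment from $y$ to $g(y)$ lies in $P(x)$ when $y\in P(x)$, and in $K_x$ when $y\in K_x$. Hence $g$ is a homotopy inverse of the inclusion $K_x\subset P(x)$.
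\end{proof}

\begin{theorem}\label{thm:sharp}
The following hold:
\begin{enumerate}
\item Assume that $m\geq2$ or that $n$ is even. If $k\geq1$, $1\leq c\leq m+1$ and \eqref{eq:ck} fails, then there is a relation without maximal elements, for which $\succ$ has open graph, that satisfies all the other assumptions of Corollary~\ref{cor:cases}, item~2.
\item Let $n\geq2$ and $c\geq2$. Consider the continuous relations, on compact convex sets of dimension $n$, whose sets $U^s(x)$ have at most $c$ components. The least $m$ for which \eqref{eq:Cm} guarantees that such a relation has a maximal element is
\[
m_0=\min\Big\{n+1,\Big\lceil\frac{n+c}2\Big\rceil\Big\}.
\]
\item If $n=2m$, there is a continuous relation satisfying \eqref{eq:Cm} for which every $U^s(x)$ is non-empty and contractible.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $K$ consist of $c-1$ isolated vertices, together with all sets of at most $k+1$ of the other $n+2-c$ vertices. Since \eqref{eq:ck} fails, we have $n+2-c>(k+1)(m-c+1)$. So no $m$ faces cover all the vertices. A non-empty induced subcomplex of $K$ has at most $c$ components. Each of them is the $k$-skeleton of a simplex, and so has no reduced homology below dimension $k$. Now apply Proposition~\ref{pro:example}.

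2. The number $m_0$ suffices, by Theorem~\ref{thm:main} and Corollary~\ref{cor:cases}, item~1. Let $m=m_0-1\geq1$. Then $m\leq n$ and $2m<n+c$, and $m\geq2$ unless $n=2$. With $c':=\min\{c,m+1\}$, we get $n\geq2m-c'+1$. Item~1, applied to $k=1$ and $c'$, shows that $m$ does not suffice. The same relation serves for all smaller values of $m$.

3. Let $K$ be the complete graph on $\Z_{n+1}$, and let $P$ be given by Proposition~\ref{pro:example}. For a face $G$ of $K$, let $N_G:=\{y\in X\::\:F(y)\subset G\}$. We write $N_i$ and $N_{ij}$ when $G=\{i\}$ and $G=\{i,j\}$. These sets are convex and open in $X$, they satisfy $N_G\cap N_{G'}=N_{G\cap G'}$ with $N_\emptyset=\emptyset$, and $P(x)$ is the union of the $N_G$ with $G\subset I(x)$.

Fix an injective function $\theta:X\to\,]1/3,2/3[$. For $i<j$, define
\[
Z_{ij}(x):=\{y\in N_{ij}\::\:y_i=\theta(x)(y_i+y_j)\}.
\]
On $N_{ij}$ we have $y_i+y_j>5/6$. Hence the ratio $y_i/(y_i+y_j)$ is greater than $2/3$ on $N_i$ and less than $1/3$ on $N_j$. It follows that $F(y)=\{i,j\}$ for all $y\in Z_{ij}(x)$. It also follows that $Z_{ij}(x)$ cuts $N_{ij}$ into two relatively open convex halves, one containing $N_i$ and the other containing $N_j$.

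Let $a=a(x)$ be the least element of $I(x)$. Let $Q(x)$ be obtained from $P(x)$ by removing $Z_{ij}(x)$ for all $i<j$ in $I(x)\setminus\{a\}$. If $I(x)=\{a\}$, then $Q(x)=N_a$ is convex and open in $X$. Otherwise, for $j\in I(x)\setminus\{a\}$, let $M_j$ be the union of $N_{aj}$ and the halves containing $N_j$ of the sets $N_{ij}$, $i\in I(x)\setminus\{a,j\}$. The sets $M_j$ are open in $X$ and their union is $Q(x)$. Each $M_j$ is star-shaped with respect to the $j$-th vertex of $X$, and any two or more of them intersect in $N_a$. By the nerve theorem, $Q(x)$ is contractible.

A point $y$ belongs to some $Z_{ij}(x)$ for at most one $x$, since it determines both $\{i,j\}$ and $\theta(x)$. So $\{x\::\:y\in Q(x)\}$ is an open subset of $X$ with at most one point removed, and hence it is open. As $Q(x)\subset P(x)$, the relation defined by $y\succeq x$ if, and only if, $x\notin Q(y)$ satisfies $U^s=Q$ and \eqref{eq:Cm}. It has all the required properties.
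\end{proof}

\begin{remark}\label{rem:open}
By item~3, for even $n$ the number $n/2+1$ in Corollary~\ref{cor:connected} cannot be lowered, even for contractible contour sets. In particular, $\ell$-upper semicontinuity cannot be replaced by continuity in Theorem~\ref{thm:betti}.

For odd $n\geq3$ and connected contour sets, Corollary~\ref{cor:connected} uses $(n+3)/2$ points. If the relation is $1$-upper semicontinuous as well, then $(n+1)/2$ points suffice, by Corollary~\ref{cor:cases}, item~2. We do not know whether this last point can be saved under continuity alone.
\end{remark}

The last example separates our assumptions from the three classical ones.

\begin{example}\label{ex:new}
Let $n\geq6$, so that $m:=\lceil n/2\rceil+1\leq n-2$. Let $K$ be the graph with edges $\{1,2\}$ and $\{0,i\}$, $1\leq i\leq n$, and put $V:=\{y\in X\::\:F(y)\in K\}$. As in Proposition~\ref{pro:example}, $V$ is open in $X$ and homotopy equivalent to $K$, that is, to a circle. Choose four disjoint relatively open balls $B_0,\dots,B_3$ on which all coordinates exceed $\varepsilon$. Let $U^s(x)$ be $V$, $B_2$, $B_3$ or $B_1$ when $x$ belongs to $B_0$, $B_1$, $B_2$ or $B_3$, respectively, and let it be empty elsewhere.

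At least $n-1$ faces are needed to cover the vertices of $K$, so every point of $\conv_mV$ has a coordinate less than $\varepsilon$. Hence \eqref{eq:Cm} holds and Corollary~\ref{cor:connected} applies. However, the relation has cycles, $V$ is not contractible, and \eqref{eq:son} fails on $B_0$ because $\conv V=X$.
\end{example}

\section{An Application to Voting Rules}\label{sec:voting}

Condition \eqref{eq:Cm} arises naturally when convex preferences are aggregated. Consider finitely many voters, each with a continuous and convex$^s$ relation $\succeq_i$ on $\R^n$, and a family $\mathcal W$ of \emph{winning coalitions}. Let $m\geq2$, and assume that any $m$ winning coalitions, not necessarily distinct, have a common member. In other words, the Nakamura number of $\mathcal W$ is greater than $m$. Define the social relation on $X$ by
\[
y\succeq x\text{ if, and only if, there is }W\in\mathcal W\text{ such that }y\succ_ix\text{ for all }i\in W.
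\]
Any two winning coalitions intersect, so $\succeq$ is asymmetric and coincides with $\succ$. The set $U^s(x)$ is called the \emph{win set} of $x$, and $\ME(X)$ is the \emph{core}.

\begin{theorem}\label{thm:voting}
Let $k\geq0$, and assume that every non-empty win set satisfies $b_j(U^s(x))=0$ for $0\leq j<k$. If $n<m(k+1)$, then the core is non-empty.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:cont}, item~3, each $\succ_i$ has open graph, and hence so does $\succ$. Given $y_1,\dots,y_m\in U^s(x)$, some voter $i$ belongs to all the corresponding coalitions. Every convex combination of these points is strictly preferred to $x$ by voter $i$, and so differs from $x$. Thus \eqref{eq:Cm} holds. For $\ell=k$, the only admissible tuple is $(k,\dots,k)$. Therefore $h_{m,k}(U^s(x))=m(k+1)>n$, and Theorem~\ref{thm:betti} applies.
\end{proof}

\begin{remark}
For $k=0$ there is no assumption on the win sets, and we recover the bound $n\leq m-1$ of Greenberg \cite{Greenberg}, Schofield \cite{Schofield} and Strnad \cite{Strnad}. For connected win sets the bound becomes $n\leq2m-1$. For instance, majority rule corresponds to $m=2$, for which the classical bound covers only dimension one. By Theorem~\ref{thm:voting}, if the majority core is empty in dimension two or three, then some win set is disconnected.
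\end{remark}

\section{Conclusions}

We have shown that the convexity assumption in Theorem~3.12 of \cite{BCG}, and also Sonnenschein's weaker condition \eqref{eq:son}, can be relaxed without strengthening continuity. When the strict upper contour sets have at most $c\geq2$ components and $n\geq2$, the exact number of points whose convex combinations must be excluded is $\min\{n+1,\lceil(n+c)/2\rceil\}$. For connected contour sets, the exact number is $n/2+1$ in even dimension, while the question in Remark~\ref{rem:open} remains open in odd dimension.

Under $\ell$-upper semicontinuity, we obtained a bound involving the higher Betti numbers. It links the finite-dimensional results of \cite{Sonnenschein,YP} with those of \cite{McC80,McC82}, and it gives conditions for a non-empty core in dimensions not covered by the Nakamura number.

\end{document}
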